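\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\I{\mathcal{I}}
\newcommand\X{\mathcal{X}}
\newcommand\A{\mathcal{A}}
\newcommand\B{\mathcal{B}}
\newcommand\C{\mathcal{C}}
\newcommand\K{\mathcal{K}}
\newcommand\T{\mathcal{T}}
\newcommand\U{\mathcal{U}}
\newcommand\Se{\mathcal{S}}
\newcommand\Reg{\mathcal{R}}
\newcommand\one{\mathbf{1}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Gradient Pass-and-Swap Queues and a Product Form\\ for Age-Based MaxWeight Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

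\begin{abstract}
In the pass-and-swap (P\&S) queues of Comte and Dorsman, service rates depend on the order of the customers but not on how long they have waited. This paper introduces \emph{gradient queues}, in which the vector of completion rates is the gradient of a non-decreasing potential of the customers' ages, and a customer that takes over a position also takes over its age. For Poisson arrivals and any swapping graph, we prove that a stable gradient queue is quasi-reversible and has an explicit product-form stationary distribution. The main application is MaxWeight scheduling with head-of-line ages as weights, in continuous time, with preemption and exponential job sizes. For every compact, convex, and coordinate-convex capacity region, and at every stable load, we obtain the joint distribution of the ages and queue lengths and the sojourn-time distribution of each class. Conversely, a head-of-line policy with bounded rates is quasi-reversible only if it is a gradient, and MaxWeight is, up to null sets, the only such policy that is scale-invariant and maximally stable. Lastly, we use a closed tandem of gradient queues to solve the FCFS-ALIS cluster model with impatient jobs, for finite or infinite waiting rooms and any patience distributions with locally bounded hazard rates. \\[.1cm]
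\textbf{Keywords:} Pass-and-swap queue, product-form stationary distribution, quasi-reversibility, MaxWeight, sojourn time, abandonment.
\end{abstract}

\section{Introduction}

Product forms are the main tool for analyzing multi-dimensional queueing systems exactly~\cite{kelly}. For systems in which several classes of jobs compete for several servers, most recent results rest on the order-independent (OI) queue of Berezner, Kriel, and Krzesinski~\cite{BK95}; see~\cite{GR20} for a survey. Comte and Dorsman~\cite{CD21} showed that the product form of the OI queue survives when each service completion triggers a chain of replacements along the queue. They used the resulting pass-and-swap (P\&S) queues to model load-distribution protocols, and asked which other dynamics lead to a product form and which other systems with priorities could be treated. Further extensions appear in~\cite{DG24,CDG26}.

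Their stability theorem also shows where this theory stops. The stability region of a P\&S queue is always defined by upper bounds on sums of arrival rates. No P\&S queue can therefore attain the capacity region of a server that processes two classes at different speeds. More general capacity regions arise whenever the speed of a job depends on both its class and its machine, or when a job needs several resources at once.

The standard policy for a general capacity region is MaxWeight~\cite{TE92}, which selects the feasible rate vector that maximizes a weighted sum of rates. The weights are either the queue lengths or the ages of the oldest jobs~\cite{MMAW99,AKR04}. These policies have been studied through stability arguments, heavy-traffic limits~\cite{S04,MS16}, and large deviations~\cite{SR01}. Exact results exist for a single server whose priorities grow linearly with age~\cite{K64,STZ14}, but we know of no expression for the stationary distribution of a MaxWeight policy on a general region. When a product form was needed on such a region, other policies were designed for the purpose, such as balanced fairness~\cite{BMPV06} and the store-and-forward allocation~\cite{BP04,SWZ14}.

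\paragraph{Pass-and-swap queues and gradient queues}

We show that age-based MaxWeight has a product form, and for the same reason as the P\&S queue. Attach an age to each position of a P\&S queue. The service rates are then the partial derivatives of a piecewise linear function $W$ of the ages, and order independence makes $W$ continuous when two ages cross. The states from which a given state is reached by a given departure form a path along which $W$ is continuous, and partial balance is the fundamental theorem of calculus along this path.

This argument does not use piecewise linearity. We call a queue whose completion rates are the gradient of a non-decreasing potential $W$ a \emph{gradient queue}. When it is stable, its stationary density is proportional to $e^{-W}$ times the product of the arrival rates of the customers present.

\paragraph{Applications to resource management}

Let $\Reg\subset\R_+^I$ be the set of feasible vectors of completion rates of $I$ classes, and let $\lambda$ be the vector of Poisson arrival rates. Suppose that job sizes are exponential and that, at each instant, the scheduler picks the $r\in\Reg$ that maximizes $\ip ry$, where $y_i$ is the age of the oldest class-$i$ job. This is a gradient queue. In steady state, the vector $y$ is the positive part of a random vector with density proportional to
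\begin{equation}\label{eq:intro}
\exp\Big(\ip\lambda y-\max_{r\in\Reg}\ip ry\Big),\qquad y\in\R^I.
\end{equation}
The distributions of the queue lengths and sojourn times follow. If $\Reg$ is a polytope, their transforms are explicit rational functions.

The second application uses the swapping graph. It concerns the first-come-first-served and assign-to-the-longest-idle-slot (FCFS-ALIS) protocol of~\cite{CD21}, which generalizes a model of Adan and Weiss~\cite{AW14}. We allow waiting jobs to abandon after a non-exponential patience time that depends on their type. We also allow infinite waiting rooms, a case left open in~\cite{CD21} and not covered by~\cite{CDG26}. The closest exact results that we know of concern exponential patience in OI queues~\cite{GR20} and general patience with identical servers~\cite{BH81}.

\paragraph{Contributions}

Theorems~\ref{theo:gradient} and~\ref{theo:network} give the product form of gradient queues and of their open and closed networks. Theorem~\ref{theo:necessary} shows that the gradient condition is necessary for quasi-reversibility among head-of-line policies with bounded rates. Theorem~\ref{theo:mw} solves the MaxWeight model described above, and Theorem~\ref{theo:unique} characterizes it. For polyhedral regions, Theorem~\ref{theo:bounds} bounds the sojourn time of each class in terms of the loads of the resources that this class uses. Theorem~\ref{theo:alis} solves the cluster model with abandonment, for locally bounded hazard rates. We make no claim about MaxWeight with queue lengths as weights, in slotted time, or without preemption.

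Several ingredients come from elsewhere. The potential of an OI queue is the Lov\'asz extension~\cite{L83} of its rate function. We factor the P\&S mechanism into involutions, as is usually done for Sch\"utzenberger's promotion~\cite{S09}; this factorization was used in~\cite{AKS14} to derive a product form on linear extensions. Jump rates given by the derivative of a potential, and motion handed over at collisions, are the two principles of event-chain Monte Carlo~\cite{BKW09,PW12}.

\paragraph{Structure of the paper}

Section~\ref{sec:pands} recalls P\&S queues. Section~\ref{sec:gradient} defines gradient queues and derives their stationary distribution. Section~\ref{sec:results} treats sojourn times and head-of-line policies, and Section~\ref{sec:closed} treats networks. The applications are in Section~\ref{sec:app}, and Section~\ref{sec:ccl} concludes.

\section{Pass-and-swap queues}\label{sec:pands}

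This section summarizes the model and results of~\cite{CD21} that form our starting point.

\subsection{Definition}

The set of classes is $\I=\{1,\ldots,I\}$. Class-$i$ customers arrive according to an independent Poisson process with rate $\lambda_i>0$ and join the tail of the queue. The state is the word $c=(c_1,\ldots,c_n)\in\I^*$ of their classes, read from the head. The customer in position $p$ completes service at rate
\[
\Delta\mu(c_1,\ldots,c_p)=\mu(c_1,\ldots,c_p)-\mu(c_1,\ldots,c_{p-1})\ge0.
\]
The rate function $\mu$ vanishes only at the empty word and does not depend on the order of the letters.

The \emph{swapping graph} is an undirected graph on $\I$, possibly with loops. A customer that completes service gives up its position and takes that of the first customer behind it whose class is a neighbor of its own. The ejected customer does the same, and so on. The first customer that finds no neighbor behind it departs. An OI queue is a P\&S queue whose swapping graph has no edge.

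We will use the following reformulation. Let $\tau_q$ be the map on words that exchanges the letters in positions $q$ and $q+1$ if they are not neighbors in the swapping graph, and does nothing otherwise. This map is an involution. A completion in position $p$ of a word $d$ of length $n+1$ leads to the word $c$, with the departure of a class-$i$ customer, if and only if
\begin{equation}\label{eq:toggle}
(c_1,\ldots,c_n,i)=\tau_n\circ\cdots\circ\tau_{p+1}\circ\tau_p(d),
\end{equation}
where the composition is the identity if $p=n+1$. To see this, picture the moving customer in position $q$. If it cannot be swapped with the next customer, it passes this customer, and the two letters are exchanged. Otherwise it stops and the next customer starts moving, so that the word is unchanged. In both cases the moving customer is now in position $q+1$.

\subsection{Stationary analysis}

\begin{theorem}[{\cite[Theorems 2 and 3]{CD21}}]\label{theo:pands}
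For $\A\subseteq\I$, let $\bar\mu(\A)$ be the supremum of $\mu$ over the words with letters in $\A$. A P\&S queue is stable if and only if $\sum_{i\in\A}\lambda_i<\bar\mu(\A)$ for each non-empty $\A\subseteq\I$. It is then quasi-reversible, and the stationary probability of $c$ is proportional to
\begin{equation}\label{eq:oi}
\prod_{p=1}^n\frac{\lambda_{c_p}}{\mu(c_1,\ldots,c_p)}.
\end{equation}
\end{theorem}

Our proofs do not use this theorem. We recover~\eqref{eq:oi} in Remark~\ref{rem:recover}.

\section{Gradient queues}\label{sec:gradient}

Section~\ref{subsec:def} adds ages to the P\&S queue and defines potentials. Section~\ref{subsec:steady} proves the product form.

\subsection{Definition}\label{subsec:def}

\paragraph{State descriptor}

A state is now a sequence $x=((c_1,a_1),\ldots,(c_n,a_n))$, where $c\in\I^*$ and $a_1\ge\cdots\ge a_n\ge0$. We call $a_p$ the \emph{age} of position $p$. The set of states is denoted by $\X$. The reference measure $dx$ on $\X$ is the Lebesgue measure on the ages, summed over all words, with unit mass at the empty state~$\emptyset$. We write $x+t$ for the state obtained by adding $t$ to all ages, and $x\cdot i$ for the state obtained by appending $(i,0)$.

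\paragraph{Dynamics}

Ages increase at unit speed. A class-$i$ arrival, which occurs at rate $\lambda_i$, changes $x$ into $x\cdot i$. The customer in position $p$ completes service at rate $\sigma_p(x)\ge0$. We assume that, for each word, $\sigma_p$ is a Borel function of the ages that is bounded on bounded sets.

Upon a completion in position $p$, the word is updated by the P\&S mechanism and $a_p$ is deleted from the list of ages. In other words, a customer that takes over a position inherits its age, and all customers that do not move keep theirs. We denote the new state by $\delta_p(x)$ and the departing class by $\iota_p(x)$. If the swapping graph has no edge, the age of a customer is simply the time since its arrival.

The queue is \emph{stable} if its busy period has a finite mean. It is then a positive recurrent regenerative process, and its stationary distribution $\pi$ is its limiting distribution when started empty. Following the partial-balance formulation of~\cite[Section 3.2]{kelly}, a stable queue is \emph{quasi-reversible} if
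\begin{equation}\label{eq:qr}
\int\sum_{p:\,\iota_p(x)=i}\sigma_p(x)f(\delta_p(x))\,\pi(dx)=\lambda_i\int f(x)\,\pi(dx)
\end{equation}
for each $i\in\I$ and each measurable $f\ge0$. This says that class-$i$ departures occur at rate $\lambda_i$ and leave behind a state with distribution $\pi$.

\paragraph{Potentials}

A \emph{potential} is a function $W:\X\to\R_+$ with $W(\emptyset)=0$ such that:
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item\label{P1} for each word, $W$ is locally Lipschitz in the ages and non-decreasing in each of them;
\item\label{P2} $W$ is unchanged when the classes of two positions with the same age are exchanged;
\item\label{P3} $W(x\cdot i)=W(x)$ for each $x\in\X$ and $i\in\I$;
\item\label{P4} $W((i,t))\to\infty$ as $t\to\infty$, for each $i\in\I$.
\end{enumerate}
The queue is a \emph{gradient queue} with potential $W$ if
\[
\sigma_p(x)=\frac{\partial W}{\partial a_p}(x)\quad\text{for almost every $x$ and each position $p$}.
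\]
The values of the rates on a null set, such as those fixed by a tie-breaking rule, will play no role. By lowering the ages $a_n,\ldots,a_2$ to zero and using \ref{P1} and \ref{P3}, we see that
\begin{equation}\label{eq:infty}
W(x)\ge W((c_1,a_1)),
\end{equation}
so that $W(x)\to\infty$ as $a_1\to\infty$.

\begin{example}[P\&S queue]\label{ex:pands}
With $a_{n+1}=0$, let
\[
W(x)=\sum_{p=1}^n\Delta\mu(c_1,\ldots,c_p)\,a_p=\sum_{p=1}^n\mu(c_1,\ldots,c_p)(a_p-a_{p+1}).
\]
If $a_p=a_{p+1}$, the $p$-th term of the last sum vanishes. By order independence, the other terms are not affected by exchanging $c_p$ and $c_{p+1}$. Hence \ref{P2} holds. The other conditions are immediate, so every P\&S queue is a gradient queue.
\end{example}

\begin{example}[Class- and server-dependent rates]\label{ex:servers}
Suppose that server $s$ completes class-$i$ jobs at rate $\mu_{is}\ge0$, and that each class has a positive rate on some server. Under the potential $W(x)=\sum_s\max_p\mu_{c_ps}a_p$, each server works on the job that maximizes rate times age, and rates add up when several servers choose the same job. If $\mu_{is}\in\{0,\mu_s\}$, this is the first-come-first-served multi-server queue of~\cite[Example 1]{CD21}. If a job can use only one server at a time, we take instead $W(x)=\max_M\sum_{(p,s)\in M}\mu_{c_ps}a_p$, where $M$ ranges over the matchings between positions and servers.
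\end{example}

\begin{example}[Delayed replication]
Suppose that a replica of a class-$i$ job is sent to server $s$ when the job reaches age $\theta_{is}\in[0,\infty]$, with $\min_s\theta_{is}<\infty$. Server $s$ processes its replicas in their order of arrival at rate $\mu_s>0$, and all replicas of a job are canceled when one completes. The potential is $W(x)=\sum_s\mu_s\max_p(a_p-\theta_{c_ps})^+$.
\end{example}

\begin{example}[Abandonment]\label{ex:abandon}
Let $H_i$ be the integral from $0$ of a locally bounded hazard rate. Adding $\sum_pH_{c_p}(a_p)$ to a potential gives a potential. If the swapping graph has no edge, this gives each class-$i$ customer a patience time with survival function $e^{-H_i}$.
\end{example}

\subsection{Stationary analysis}\label{subsec:steady}

Given a potential $W$, we define
\begin{equation}\label{eq:m}
m(x)=e^{-W(x)}\prod_{p=1}^n\lambda_{c_p},\qquad Z(\lambda)=\int_\X m(x)\,dx.
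\end{equation}
We also write $m$ for the measure $m(x)\,dx$.

\begin{theorem}\label{theo:gradient}
A gradient queue with potential $W$ and an arbitrary swapping graph is stable if and only if $Z(\lambda)<\infty$. In this case, it is quasi-reversible and its stationary distribution has density $m(x)/Z(\lambda)$.
\end{theorem}

The proof rests on a description of the states that precede a departure. Consider a state $x$ of length $n$, a class $i$, and a number $t\ge0$. With $a_0=\infty$ and $a_{n+1}=0$, let $p\in\{1,\ldots,n+1\}$ be such that $a_{p-1}>t\ge a_p$. We let $x^{i,t}$ be the state with ages $(a_1,\ldots,a_{p-1},t,a_p,\ldots,a_n)$ and word
\[
d^p=\tau_p\circ\tau_{p+1}\circ\cdots\circ\tau_n(c_1,\ldots,c_n,i).
\]

\begin{lemma}\label{lem:flux}
For each $i\in\I$, $t\ge0$, and measurable $f\ge0$,
\begin{equation}\label{eq:flux}
\int m(x)\sum_{p:\,\iota_p(x)=i,\ a_p>t}\sigma_p(x)f(\delta_p(x))\,dx=\lambda_i\int m(x)f(x)\,e^{W(x)-W(x^{i,t})}\,dx.
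\end{equation}
For $t=0$, the right-hand side equals $\lambda_i\int m(x)f(x)\,dx$.
\end{lemma}

\begin{proof}
We discard the null set of states whose ages are not distinct and positive. Each $\tau_q$ is an involution. By~\eqref{eq:toggle}, $d^p$ is thus the only word in which a completion in position $p$ leads to the word $c$ and to a class-$i$ departure. Therefore $x^{i,u}$ is the only state that leads to $x$ by a class-$i$ departure in which the age $u$ is deleted. Let $p(u)$ be the position of $u$ in this state. The change of variables $(x,u)\mapsto(x^{i,u},p(u))$ only reorders coordinates, so it preserves the reference measure. Since $d^p$ is a rearrangement of $(c_1,\ldots,c_n,i)$, the left-hand side of~\eqref{eq:flux} equals
\begin{equation}\label{eq:inner}
\lambda_i\int m(x)f(x)\,e^{W(x)}\left(\int_t^\infty\sigma_{p(u)}(x^{i,u})\,e^{-w(u)}\,du\right)dx,\qquad w(u)=W(x^{i,u}).
\end{equation}

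On each interval $(a_p,a_{p-1})$, the word of $x^{i,u}$ is constant and only the age of position $p$ varies. Hence $w$ is Lipschitz on the bounded parts of this interval, and $w'(u)=\sigma_{p(u)}(x^{i,u})$ for almost every $(x,u)$.

Now let $u$ tend to $a_p$, where $1\le p\le n$. The two one-sided limits of $x^{i,u}$ have the same ages, with a tie between positions $p$ and $p+1$. Their words are $d^{p+1}$ and $d^p=\tau_p(d^{p+1})$, which are either equal or differ by the exchange of these two positions. By \ref{P2}, $w$ is continuous at $a_p$.

The function $w$ is therefore locally Lipschitz on $\R_+$. It tends to infinity by \ref{P4} and~\eqref{eq:infty}. The inner integral in~\eqref{eq:inner} is thus $\int_t^\infty w'e^{-w}=e^{-w(t)}$, which proves~\eqref{eq:flux}. Finally, $w(0)=W(x\cdot i)=W(x)$ by~\ref{P3}.
\end{proof}

\begin{proof}[Sketch of proof of Theorem~\ref{theo:gradient}]
Three balances hold for the measure $m$. By Lemma~\ref{lem:flux}, the flow into a state due to class-$i$ departures equals the flow out of it due to class-$i$ arrivals, which is~\eqref{eq:qr}. Between jumps, $W$ grows at rate $\sum_p\sigma_p$, so that $m$ decreases exactly as the probability that no completion has occurred. Lastly, $m(x\cdot i)=\lambda_im(x)$ by \ref{P3}, which matches the flow of arrivals at age zero. The complete proof is in Appendix~\ref{app:main}.
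\end{proof}

\begin{remark}\label{rem:recover}
In Example~\ref{ex:pands}, integrating~\eqref{eq:m} with respect to the differences $a_p-a_{p+1}$ gives~\eqref{eq:oi}. Given the word, these differences are independent and exponential with rates $\mu(c_1,\ldots,c_p)$.
\end{remark}

\section{Complementary results on gradient queues}\label{sec:results}

In this section the swapping graph has no edge, so that $x^{i,t}$ is obtained from $x$ by inserting a class-$i$ customer of age $t$. We first derive sojourn times, and then specialize to policies that only look at the oldest customer of each class.

\subsection{Sojourn times}

Let $T_i$ be the stationary sojourn time of a class-$i$ customer. This means that $\lambda_i\PP(T_i>t)$ is the stationary rate of departures of class-$i$ customers older than $t$.

\begin{proposition}\label{prop:sojourn}
Let $X$ have the stationary distribution of a stable gradient queue whose swapping graph has no edge. Then $\PP(T_i>t)=\E\big[e^{W(X)-W(X^{i,t})}\big]$ for each $t\ge0$.
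\end{proposition}

\begin{proof}
Take $f=1$ in Lemma~\ref{lem:flux} and divide by $\lambda_iZ(\lambda)$.
\end{proof}

\subsection{Head-of-line policies}

Let $y_i(x)$ be the age of the oldest class-$i$ customer in state $x$, or zero if there is none. A \emph{head-of-line policy} is a bounded Borel function $r:\R_+^I\to\R_+^I$ such that $r_i(y)=0$ whenever $y_i=0$. Under this policy, the oldest class-$i$ customer completes service at rate $r_i(y(x))$, and the other customers are not served.

For $\A\subseteq\I$, the \emph{face} $F_\A$ is the set of $y\in\R_+^I$ with support $\A$, equipped with its own Lebesgue measure. Let $e_i$ be the $i$-th unit vector. We call $r$ a \emph{gradient policy} if there is a Lipschitz non-decreasing function $V$ on $\R_+^I$, with $V(0)=0$ and $V(te_i)\to\infty$ as $t\to\infty$ for each $i$, such that
\[
r_i=\partial V/\partial y_i\quad\text{almost everywhere on $F_\A$, for each $\A\subseteq\I$ and $i\in\A$}.
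\]
The queue is then a gradient queue with potential $W(x)=V(y(x))$. Below, $y^+$ denotes the componentwise positive part of $y\in\R^I$.

\begin{proposition}\label{prop:hol}
Under a gradient policy,
\begin{equation}\label{eq:Z}
Z(\lambda)=\Big(\prod_{i\in\I}\lambda_i\Big)\int_{\R^I}e^{\ip\lambda y-V(y^+)}\,dy.
\end{equation}
If this quantity is finite, the stationary vector of head-of-line ages is distributed as $Y^+$, where $Y$ has density proportional to $e^{\ip\lambda y-V(y^+)}$ on $\R^I$. Given that this vector equals $y$, the ages of the other customers form independent Poisson processes, with rate $\lambda_i$ on $(0,y_i)$ for class $i$.
\end{proposition}

\begin{proof}
Up to a null set, a state amounts to a decreasing list of ages for each class, and $dx$ is the product of the Lebesgue measures on these lists. The potential only depends on the first entry of each list. Given $y_i>0$, the other entries of list $i$ have weight $\lambda_i$ each. They thus form a Poisson process and have total mass $\sum_k(\lambda_iy_i)^k/k!=e^{\lambda_iy_i}$. The image of $m$ by $x\mapsto y(x)$ therefore has density $e^{\ip\lambda y-V(y)}\prod_{i\in\A}\lambda_i$ on $F_\A$. We conclude by writing $1=\int_{-\infty}^0\lambda_ie^{\lambda_iy_i}dy_i$ for each $i\notin\A$.
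\end{proof}

Among head-of-line policies, the gradient condition cannot be relaxed.

\begin{theorem}\label{theo:necessary}
If a head-of-line policy makes the queue stable and quasi-reversible for one vector of positive arrival rates, then it is a gradient policy.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:necessary}.
\end{proof}

\section{Networks and closed models}\label{sec:closed}

We return to an arbitrary swapping graph and add routing. Class-$i$ customers now arrive from outside according to a Poisson process with rate $\alpha_i\ge0$. A departing class-$i$ customer returns to the tail of the queue, with class $j$ and age zero, with probability $\kappa_{ij}$. It leaves with probability $1-\sum_j\kappa_{ij}$. We assume that the traffic equations
\begin{equation}\label{eq:traffic}
\lambda_j=\alpha_j+\sum_{i\in\I}\lambda_i\kappa_{ij},\qquad j\in\I,
\end{equation}
have a positive solution $\lambda$, and we define $m$ by~\eqref{eq:m} with this solution.

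\begin{theorem}\label{theo:network}
Consider a gradient queue with routing. Let $\C\subseteq\X$ be a measurable set that the process cannot leave, with $0<m(\C)<\infty$. Then the restriction of $m$ to $\C$, divided by $m(\C)$, is a stationary distribution.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This theorem covers open and closed networks, because a network of gradient queues is a single gradient queue with routing. Its classes are the pairs made of a queue and a class, and all customers are listed by decreasing age. Its swapping graph is the disjoint union of the swapping graphs, and its potential is the sum of the potentials. The density $m$ is then a product over the queues.

\begin{example}[Closed tandem]\label{ex:tandem}
Consider two gradient queues with potentials $W_1$ and $W_2$ and the same loopless swapping graph. A customer that departs from one queue joins the other without changing class, so we can take all $\lambda_i$ equal to one. As in~\cite{CD21}, a \emph{placement order} $\prec$ is the reachability relation of an acyclic orientation of the swapping graph. A pair of words $(c;d)$ \emph{adheres} to it if, in the word $c$ followed by the reverse of $d$, all letters $i$ precede all letters $j$ whenever $i\prec j$. A completion in any position of either queue preserves adherence~\cite[Proposition 4]{CD21}. By Theorem~\ref{theo:network}, the function $e^{-W_1-W_2}$, restricted to the adhering states with a given population, is proportional to a stationary density whenever it is integrable.
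\end{example}

\section{Application to resource management}\label{sec:app}

Section~\ref{subsec:mw} applies the results on open queues to MaxWeight scheduling. Section~\ref{subsec:alis} applies the closed tandem to a cluster with impatient jobs. The two can be read independently.

\subsection{Age-based MaxWeight scheduling}\label{subsec:mw}

\subsubsection{Queueing model}

Class-$i$ jobs arrive according to a Poisson process with rate $\lambda_i>0$ and are served in their order of arrival. Their sizes are independent and exponential, with a mean that may depend on the class. We measure service rates in job completions per unit of time. The vector of service rates must belong to a \emph{capacity region} $\Reg\subset\R_+^I$, and it can be changed at any instant at no cost.

We assume that $\Reg$ is compact and convex with a non-empty interior, and that it is coordinate-convex, meaning that $0\le r'\le r\in\Reg$ implies $r'\in\Reg$. Its support function
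\[
h(y)=\max_{r\in\Reg}\ip ry,\qquad y\in\R^I,
\]
then satisfies $h(y)=h(y^+)$. An \emph{age-based MaxWeight policy} is a head-of-line policy $r$ with values in $\Reg$ such that $\ip{r(y)}y=h(y)$ for each $y\in\R_+^I$. It does not use the arrival rates. The first potential of Example~\ref{ex:servers} defines such a policy.

\subsubsection{Stationary analysis}

\begin{theorem}\label{theo:mw}
Under an age-based MaxWeight policy, the queue is stable if and only if $\lambda$ is in the interior of $\Reg$. In this case it is quasi-reversible, and the following holds in steady state.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The vector of head-of-line ages is distributed as $Y^+$, where $Y$ has density proportional to~\eqref{eq:intro}. Given that this vector equals $y$, the queue lengths $N_i$ are independent. If $y_i=0$ then $N_i=0$, and otherwise $N_i-1$ is Poisson with mean $\lambda_iy_i$.
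\item The queue is empty with probability $1/Z(\lambda)$, where
\[
Z(\lambda)=I!\,\Big(\prod_{i\in\I}\lambda_i\Big)\operatorname{vol}\big\{y\in\R^I:\ip{r-\lambda}y\le1\text{ for each }r\in\Reg\big\}.
\]
\item For each $z\in(0,1]^I$, and each $s\in\R$ such that $\lambda+se_i$ is in the interior of $\Reg$,
\begin{equation}\label{eq:transforms}
\E\Big[\prod_{i\in\I}z_i^{N_i}\Big]=\frac{Z(z_1\lambda_1,\ldots,z_I\lambda_I)}{Z(\lambda)},\qquad
\E\big[e^{sT_i}\big]=\frac{Z(\lambda+se_i)}{Z(\lambda)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The function $h$ is convex, Lipschitz, and non-decreasing, with $h(0)=0$ and $h(te_i)=th(e_i)\to\infty$. For $y\in F_\A$, the vector $(r_i(y))_{i\in\A}$ is a subgradient at $y$ of the restriction of $h$ to $F_\A$. It is thus the gradient of this restriction almost everywhere. Hence $r$ is a gradient policy with $V=h$, and Theorem~\ref{theo:gradient} and Proposition~\ref{prop:hol} apply.

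Let $g(y)=h(y)-\ip\lambda y$ be the support function of $\Reg-\lambda$. If $\lambda$ is in the interior of $\Reg$, then $g(y)\ge\varepsilon\|y\|$ for some $\varepsilon>0$, and~\eqref{eq:Z} is finite. Otherwise, there is a vector $u\ne0$ with $g(u)\le0$. By subadditivity, $e^{-g}$ is then non-decreasing in direction $u$, and~\eqref{eq:Z} is infinite. This proves the stability condition, quasi-reversibility, and~(i). Part (ii) follows from the homogeneity of $g$, since
\[
\int_{\R^I}e^{-g(y)}dy=\int_0^\infty e^{-t}\operatorname{vol}\{g\le t\}\,dt=I!\operatorname{vol}\{g\le1\}.
\]

The first identity in~\eqref{eq:transforms} follows directly from~\eqref{eq:m}. For the second, note that $r(Y^+)$ maximizes $\ip rY$ over $\Reg$, so that $r(Y^+)=\nabla h(Y)$ almost surely. A departing class-$i$ job has age $Y_i$, and hence
\[
\lambda_i\E\big[e^{sT_i}\big]=\E\big[\partial_ih(Y)\,e^{sY_i}\big]=(\lambda_i+s)\,\E\big[e^{sY_i}\big].
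\]
The last equality holds because $y\mapsto e^{\ip{\lambda+se_i}y-h(y)}$ is Lipschitz and decays exponentially, so that its $i$-th partial derivative has integral zero. By~\eqref{eq:Z}, the right-hand side equals $\lambda_iZ(\lambda+se_i)/Z(\lambda)$.
\end{proof}

The next result explains why this particular policy is solvable. A head-of-line policy is \emph{scale-invariant} if $r(\theta y)=r(y)$ for each $\theta>0$. It is \emph{maximally stable} if the queue is stable for each $\lambda$ in the interior of $\Reg$.

\begin{theorem}\label{theo:unique}
Let $r$ be a scale-invariant and maximally stable head-of-line policy with values in $\Reg$. If the queue is quasi-reversible for some $\lambda$ in the interior of $\Reg$, then $\ip{r(y)}y=h(y)$ almost everywhere on each face.
\end{theorem}

\begin{proof}
By Theorem~\ref{theo:necessary}, $r$ is the gradient of a function $V$. For each $\theta>0$, the Lipschitz functions $V$ and $y\mapsto V(\theta y)/\theta$ have the same gradient almost everywhere and vanish at zero, so they are equal. Euler's identity then gives $V(y)=\ip{r(y)}y$ almost everywhere on each face. In particular, $V\le h$.

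If $V\ne h$, then by continuity $V(u)<h(u)$ for some $u$ with positive components. We can choose $\lambda$ in the interior of $\Reg$ such that $V(u)<\ip\lambda u$. This inequality persists on an open cone around $u$, so that~\eqref{eq:Z} is infinite. By Theorem~\ref{theo:gradient}, this contradicts maximal stability.
\end{proof}

\subsubsection{Polyhedral capacity regions}

We now assume that $\Reg=\{r\in\R_+^I:Ar\le\one\}$, where $A$ is a non-negative $J\times I$ matrix with no zero column. Row $A_j$ describes resource $j$, whose load is $\rho_j=\ip{A_j}\lambda$. We assume that $\rho_j<1$ for each $j$.

A vertex $v$ of $\Reg$ maximizes $\ip ry$ if and only if $y$ belongs to its normal cone. This cone is generated by the vectors $A_j$ with $\ip{A_j}v=1$ and the vectors $-e_i$ with $v_i=0$. Triangulate each normal cone using only these generators. Each resulting simplicial cone is generated by $\{A_j:j\in\T\}\cup\{-e_i:i\notin\B\}$, for a set $\T$ of resources and a set $\B$ of classes of the same size. Let $\Sigma$ be the set of these pairs $(\T,\B)$. If exactly $I$ constraints are tight at each vertex, there is one pair per vertex, made of its saturated resources and its served classes.

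\begin{proposition}\label{prop:polytope}
With the convention that an empty determinant equals one,
\begin{equation}\label{eq:Zpoly}
Z(\lambda)=\sum_{(\T,\B)\in\Sigma}|\det A_{\T,\B}|\prod_{i\in\B}\lambda_i\prod_{j\in\T}\frac1{1-\rho_j}.
\end{equation}
The vector $Y$ falls in the cone of $(\T,\B)$ with probability proportional to the corresponding term. Given this event, $Y=\sum_{j\in\T}u_jA_j-\sum_{i\notin\B}u'_ie_i$, where the $u_j$ and $u'_i$ are independent and exponential, with rates $1-\rho_j$ and $\lambda_i$ respectively.
\end{proposition}

\begin{proof}
The cones partition $\R^I$ up to a null set. On the cone of $(\T,\B)$, with vertex $v$, use the coordinates $(u,u')$ of the statement. The Jacobian is $|\det A_{\T,\B}|$ and $h(y)=\ip vy=\sum_{j\in\T}u_j$. Hence
\[
h(y)-\ip\lambda y=\sum_{j\in\T}(1-\rho_j)u_j+\sum_{i\notin\B}\lambda_iu'_i,
\]
and the result follows from Proposition~\ref{prop:hol}.
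\end{proof}

When there is one pair per vertex, the normalized terms of~\eqref{eq:Zpoly} are the Wachspress coordinates of $\lambda$ in $\Reg$~\cite{W96}. These coordinates are thus the fractions of time that MaxWeight spends at each vertex.

\begin{example}
Consider the two-class, three-server system of~\cite[Figure 1]{CD21}. Servers~1 and~2 are dedicated to classes~1 and~2 and have rates $\mu_1$ and $\mu_2$. We now let the shared server have rate $\beta_1$ for class~1 and $\beta_2$ for class~2. It serves the class with the larger value of $\beta_iy_i$. The capacity region is a pentagon. With $D=\beta_1\beta_2+\beta_2\mu_1+\beta_1\mu_2$, the loads are
\[
\rho_1=\frac{\lambda_1}{\mu_1+\beta_1},\qquad\rho_2=\frac{\lambda_2}{\mu_2+\beta_2},\qquad\rho_3=\frac{\beta_2\lambda_1+\beta_1\lambda_2}D,
\]
and the five vertices give
\[
Z(\lambda)=1+\frac{\rho_1}{1-\rho_1}+\frac{\rho_2}{1-\rho_2}+\frac1{D(1-\rho_3)}\left(\frac{\rho_1\beta_1\lambda_2}{1-\rho_1}+\frac{\rho_2\beta_2\lambda_1}{1-\rho_2}\right).
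\]
For $\beta_1=\beta_2$, this is the normalizing constant of the OI queue. For $\beta_1\ne\beta_2$, Theorem~\ref{theo:pands} shows that no P\&S queue on these two classes has the same stability region.
\end{example}

The sum~\eqref{eq:Zpoly} can have exponentially many terms. The next theorem gives bounds that can be read directly from the matrix $A$.

\begin{theorem}\label{theo:bounds}
Consider an age-based MaxWeight policy on the polytope $\Reg$. There are exponential random variables $\xi_1,\ldots,\xi_J$ with rates $1-\rho_1,\ldots,1-\rho_J$, not independent in general, and for each class $i$ a random variable $T'_i$ distributed as $T_i$, such that
\begin{equation}\label{eq:sandwich}
\max_jA_{ji}\,\xi_j\le T'_i\le\sum_jA_{ji}\,\xi_j.
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\max_j\frac{A_{ji}}{1-\rho_j}\le\E[T_i]\le\sum_j\frac{A_{ji}}{1-\rho_j}.
\end{equation}
\end{theorem}

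\begin{proof}
By linear programming duality,
\begin{equation}\label{eq:dual}
h(y)=\min\Big\{\sum_ju_j:u\in\R_+^J,\ A^\top u\ge y\Big\},\qquad y\in\R^I.
\end{equation}
Let $\eta$ be exponential with unit rate and independent of $Y$. The set
\[
\U=\Big\{u\in\R_+^J:A^\top u\ge Y,\ \sum_ju_j\le h(Y)+\eta\Big\}
\]
is non-empty and compact. Define $\xi_j=\max_{u\in\U}u_j$ and $T'_i=\max_{u\in\U}\sum_jA_{ji}u_j$. The inequalities~\eqref{eq:sandwich} hold because $A$ and $u$ are non-negative. It remains to identify the distributions. Let $t\ge0$.

Write $\vee$ for the componentwise maximum. Since $A^\top u\ge0$, the two conditions $A^\top u\ge Y$ and $(A^\top u)_i\ge t$ together amount to $A^\top u\ge Y\vee te_i$. By~\eqref{eq:dual}, $T'_i\ge t$ if and only if $h(Y\vee te_i)\le h(Y)+\eta$. Therefore
\[
\PP(T'_i\ge t)=\E\big[e^{h(Y)-h(Y\vee te_i)}\big].
\]
If a state $X$ has head-of-line ages $Y^+$, then $X^{i,t}$ has head-of-line ages $Y\vee te_i$. By Proposition~\ref{prop:sojourn}, the right-hand side equals $\PP(T_i>t)$. It is continuous in $t$, so $T'_i$ is distributed as $T_i$.

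Now add the constraint $u_j\ge t$ to~\eqref{eq:dual} with $y=Y$. Subtracting $t$ from $u_j$ shows that the minimum becomes $t+h(Y-tA_j)$, and this value is at least $h(Y)$. Hence $\xi_j\ge t$ if and only if $t+h(Y-tA_j)\le h(Y)+\eta$, and
\[
\PP(\xi_j\ge t)=\E\big[e^{h(Y)-t-h(Y-tA_j)}\big]=e^{-t}\,\frac{\int e^{\ip\lambda y-h(y-tA_j)}dy}{\int e^{\ip\lambda y-h(y)}dy}=e^{-(1-\rho_j)t},
\]
where the last step is a translation of $y$ by $tA_j$.
\end{proof}

\begin{remark}
Only the resources used by class $i$ appear in~\eqref{eq:sandwich}. The bounds for this class are thus unaffected by the size of the system and by congestion elsewhere, and they determine its mean sojourn time within a factor equal to the number of these resources. Bounds of the form~\eqref{eq:mean} were proved by Bonald and Prouti\`ere~\cite{BP04} for balanced fairness in bandwidth-sharing networks. Theorem~\ref{theo:bounds} shows that MaxWeight satisfies them too, and that it does so in distribution.
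\end{remark}

\subsection{FCFS-ALIS with impatient jobs}\label{subsec:alis}

\subsubsection{Queueing model}

We consider the cluster of~\cite[Section 6.1]{CD21}, with a finite set $\Se$ of machines and a finite set $\K$ of job types. Type-$k$ jobs arrive according to a Poisson process with rate $\nu_k>0$ and are compatible with a non-empty set $\Se_k$ of machines. Each machine is compatible with at least one type. Machine $s$ has $\ell_s\in\{1,2,\ldots\}$ slots and serves the oldest job in these slots, with an exponential service time of rate $\mu_s>0$.

An incoming type-$k$ job takes the compatible slot that has been idle the longest. If there is none, the job stays unassigned, unless $\ell_k\in\{1,2,\ldots,\infty\}$ type-$k$ jobs are already unassigned, in which case it is lost. A slot freed by a completion is taken by the oldest compatible unassigned job, if any.

We add that an unassigned type-$k$ job abandons when its age reaches an independent patience time. The survival function of this time is $\bar F_k=e^{-H_k}$, with $H_k$ as in Example~\ref{ex:abandon}. The patience may be infinite, so that $\bar F_k=1$ is allowed.

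The state consists of decreasing lists: for each machine, the ages of its jobs and the idle times of its idle slots, and for each type, the ages of its unassigned jobs. Densities are taken with respect to the Lebesgue measure on these lists. The state space is the set of \emph{admissible} states, in which all slots compatible with an unassigned job are occupied by older jobs. Let $y_s$ be the age of the job in service on machine $s$, and let $z_k$ be the longest idle time of an idle slot compatible with type $k$. Each is zero if there is no such job or slot.

\subsubsection{Stationary analysis}

\begin{theorem}\label{theo:alis}
Assume that, for each non-empty set $\A$ of types with $\ell_k=\infty$,
\begin{equation}\label{eq:load}
\sum_{k\in\A}\nu_k\bar F_k(\infty)<\sum_{s\in\bigcup_{k\in\A}\Se_k}\mu_s.
\end{equation}
Then the cluster has a unique stationary distribution. Its density on the admissible states is proportional to
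\begin{equation}\label{eq:alis}
\exp\Big(-\sum_{s\in\Se}\mu_sy_s-\sum_{k\in\K}\nu_kz_k\Big)\prod_{(k,a)}\nu_k\bar F_k(a),
\end{equation}
where the product ranges over the types and ages of the unassigned jobs.
\end{theorem}

\begin{proof}
Appendix~\ref{app:alis} proves integrability and uniqueness, and reduces the problem to the case where all $\ell_k$ are finite. We treat this case here, using the token representation of~\cite[Section 6.1.3]{CD21}.

There are $\ell_s$ tokens of class $s$ for each machine and $\ell_k$ tokens of class $k$ for each type. The swapping graph joins $s$ and $k$ when $s\in\Se_k$, and the placement order is $s\prec k$ on these edges. The first queue contains the tokens held by jobs and the second contains the others. We choose
\begin{align*}
W_1&=\sum_{s\in\Se}\mu_s\max\{a_p:c_p=s\text{ or $c_p$ is a type compatible with $s$}\}+\sum_{p:\,c_p\in\K}H_{c_p}(a_p),\\
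W_2&=\sum_{k\in\K}\nu_k\max\{a_p:c_p=k\text{ or }c_p\in\Se_k\},
\end{align*}
where each formula refers to the positions of its own queue and $\max\emptyset=0$. These are potentials by Examples~\ref{ex:pands} and~\ref{ex:abandon}. Adherence means that, whenever $s\in\Se_k$, class-$s$ tokens are older than class-$k$ tokens in the first queue and younger in the second, and that no class-$k$ token is in the first queue while a class-$s$ token is in the second. In an adhering state, there are thus three kinds of transitions.
\begin{itemize}[itemsep=0pt]
\item At rate $\mu_s$, the oldest class-$s$ token of the first queue completes. It replaces the oldest token of a compatible type and inherits its age, and this token joins the second queue. If there is no such token, the class-$s$ token joins the second queue itself. This is a job completion on machine $s$.
\item At rate $H_k'(a)$, a class-$k$ token of age $a$ moves from the first queue to the second. This is an abandonment.
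\item At rate $\nu_k$, the oldest class-$k$ token of the second queue completes. It replaces the oldest token with a class in $\Se_k$, which joins the first queue. If there is no such token, the class-$k$ token joins the first queue itself. This is the arrival of a type-$k$ job.
\end{itemize}
The ages in the first queue are therefore the ages of the jobs, and the ages of the machine tokens in the second queue are the idle times of the slots. We obtain the cluster process by forgetting the ages of the type tokens in the second queue.

By Example~\ref{ex:tandem}, it remains to integrate $e^{-W_1-W_2}$ over these ages. On adhering states, $e^{-W_1}=e^{-\sum_s\mu_sy_s}\prod_{(k,a)}\bar F_k(a)$. If $n_k$ type-$k$ jobs are unassigned, the second queue contains $l=\ell_k-n_k$ class-$k$ tokens. For $l\ge1$, they contribute
\[
\int_{b_1>\cdots>b_l>z_k}e^{-\nu_kb_1}\,db=\nu_k^{\,n_k-\ell_k}e^{-\nu_kz_k}.
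\]
For $l=0$ we have $z_k=0$, and the contribution, equal to one, is given by the same expression. This yields~\eqref{eq:alis} up to the constant $\prod_k\nu_k^{-\ell_k}$.
\end{proof}

For one type, one machine with one slot, and an infinite waiting room, \eqref{eq:alis} gives the idle probability $\big(1+\nu\int_0^\infty\exp(\nu\int_0^y\bar F-\mu y)\,dy\big)^{-1}$, in agreement with~\cite{BH81}.

\section{Conclusion}\label{sec:ccl}

We showed that the product form of P\&S queues only requires the completion rates to be the gradient of a potential of the ages. Order independence is the special case where the rates depend on the ages only through their order. Other potentials give exact stationary distributions for preemptive age-based MaxWeight with exponential job sizes, for delayed replication, and for clusters with non-exponential patience.

Several questions remain. Our necessity result is restricted to head-of-line policies, and we do not know how to characterize the quasi-reversible rates that depend on all ages. We also do not know whether the swapping graph can be used to obtain a non-preemptive product-form policy with class- and server-dependent rates. Finally, the density~\eqref{eq:intro} is log-concave, and it would be interesting to use this to bound the time that MaxWeight takes to reach equilibrium.

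\appendix
\section*{Appendix}

\section{Proofs of Theorems~\ref{theo:gradient} and~\ref{theo:network}}\label{app:main}

We work with the model of Section~\ref{sec:closed}. That of Section~\ref{sec:gradient} is the case $\kappa=0$ and $\alpha=\lambda$. Let $\Lambda=\sum_i\alpha_i$, and let $a_*(x)$ be the smallest age in state $x$, with $a_*(\emptyset)=\infty$.

\paragraph{Transition kernel}

Let $Q(x,\cdot)$ be the kernel of jump rates, and let
\[
S_tf(x)=\exp\Big(-\Lambda t-\int_0^t\sum_p\sigma_p(x+s)\,ds\Big)f(x+t)
\]
be the semigroup of the process killed at its first jump. Splitting according to the number of jumps and the time of the last one, the transition kernel is $P_t=\sum_{k\ge0}P_t^{(k)}$, where
\begin{equation}\label{eq:series}
P_t^{(0)}=S_t,\qquad P_t^{(k+1)}=\int_0^tP_{t-s}^{(k)}\,Q\,S_s\,ds.
\end{equation}
Given the initial state and the external arrivals in a bounded time interval, the number of customers and their ages are bounded in this interval, and hence so are the rates. The process does not explode, and $P_t$ is stochastic.

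\paragraph{The measure $m$ is subinvariant}

The map $(x,j,s)\mapsto(x\cdot j)+s$ is a bijection from $\X\times\I\times\R_+$ onto $\X\setminus\{\emptyset\}$ that preserves the reference measure, and $s$ is the smallest age of the image. By Rademacher's theorem, $W$ is differentiable almost everywhere. Fubini's theorem then shows that, for almost every $x$ and each $j$, the locally Lipschitz function $s\mapsto W((x\cdot j)+s)$ has derivative $\sum_p\sigma_p((x\cdot j)+s)$ for almost every $s$. It follows that
\begin{equation}\label{eq:S}
S_tf(x)=e^{-\Lambda t+W(x)-W(x+t)}f(x+t),\qquad t\ge0,
\end{equation}
holds for almost every $x$. For almost every $x$, it also holds with $x\cdot j$ in place of $x$.

Define the measure $b$ by $\int f\,db=\sum_j\lambda_j\int f(x\cdot j)\,m(x)\,dx$. By Lemma~\ref{lem:flux} with $t=0$, the states left behind by class-$i$ departures have intensity $\lambda_im$. Summing~\eqref{eq:traffic} over $j$ gives $\sum_i\lambda_i(1-\sum_j\kappa_{ij})=\Lambda$, so the customers that leave contribute $\Lambda m$ to $mQ$. By~\eqref{eq:traffic} again, external arrivals and routed customers together contribute $b$. Hence $mQ=\Lambda m+b$.

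Using~\eqref{eq:S} and $m(x\cdot j)=\lambda_jm(x)$, we obtain the following densities with respect to $m$:
\begin{align*}
mS_t&:\quad e^{-\Lambda t}\,1\{a_*\ge t\},\\
\textstyle\int_0^t\Lambda\,mS_s\,ds&:\quad1-e^{-\Lambda\min(t,a_*)},\\
\textstyle\int_0^tbS_s\,ds&:\quad e^{-\Lambda a_*}\,1\{a_*<t\}.
\end{align*}
They sum to one, so that $m=mS_t+\int_0^tmQS_s\,ds$. By~\eqref{eq:series} and induction on $K$, we have $\sum_{k\le K}mP_t^{(k)}\le m$ for all $K$ and $t$. Therefore
\begin{equation}\label{eq:sub}
mP_t\le m,\qquad t\ge0.
\end{equation}

\paragraph{Proof of Theorem~\ref{theo:network}}

Let $m_\C$ be the restriction of $m$ to $\C$. The measure $m_\C P_t$ is carried by $\C$, so~\eqref{eq:sub} gives $m_\C P_t\le m_\C$. Both measures have the same finite mass, so they are equal. \qed

\paragraph{Proof of Theorem~\ref{theo:gradient}}

We first show that the empty state is reached with positive probability from almost every state, by induction on the length $n$. By~\eqref{eq:S}, \ref{P4}, and~\eqref{eq:infty}, from almost every state of length $n\ge1$, the first jump is a completion with positive probability. If $\mathcal N$ is a null set of states of length $n-1$, the set of $(x,t,p)$ with $\delta_p(x+t)\in\mathcal N$ is null. The jump time has a density, so from almost every $x$ this completion avoids $\mathcal N$ almost surely. This completes the induction. Since the queue can then stay empty, for almost every $x$ there is an integer $k$ with $P_k(x,\{\emptyset\})>0$.

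Consider the Markov chain with kernel $P_1$ started at $\emptyset$, and let $\zeta$ be its first return time to $\emptyset$. By the renewal theorem, stability and $\E[\zeta]<\infty$ are both equivalent to $\lim_tP_t(\emptyset,\{\emptyset\})>0$. Let $\gamma(B)$ be the expected number of visits to $B$ at times $0,\ldots,\zeta-1$, so that $\gamma(\X)=\E[\zeta]$. We use two standard facts about chains with an atom~\cite[Chapters 10 and 13]{MT09}. First, $\gamma$ is dominated by every subinvariant measure that gives mass one to $\emptyset$. Second, if $\gamma$ is finite, then it is invariant and, the atom being aperiodic, the law of the chain converges to $\gamma/\gamma(\X)$.

By the first fact and~\eqref{eq:sub}, we have $\gamma\le m$. Hence $Z(\lambda)<\infty$ implies stability. Conversely, assume that the queue is stable. Then $m-\gamma$ is a non-negative subinvariant measure with no mass at $\emptyset$, so that
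\[
\int P_k(x,\{\emptyset\})\,(m-\gamma)(dx)=0\quad\text{for each $k$}.
\]
The measure $m-\gamma$ is absolutely continuous, so the first paragraph of this proof forces $m=\gamma$. Thus $Z(\lambda)<\infty$ and $\pi=m/Z(\lambda)$. Quasi-reversibility is Lemma~\ref{lem:flux} with $t=0$. \qed

\section{Proof of Theorem~\ref{theo:necessary}}\label{app:necessary}

We keep the notation $\Lambda$, $Q$, $S_t$, and $a_*$ of Appendix~\ref{app:main}, and we now define $b$ with the stationary distribution $\pi$ in place of $m$. We first compute $\pi$ and then identify the rates.

\paragraph{Stationary density}

Quasi-reversibility gives $\pi Q=\Lambda\pi+b$. Stationarity and~\eqref{eq:series} give $\pi=\pi S_t+\int_0^t\pi QS_s\,ds$. Letting $t\to\infty$, we obtain $\pi=(\Lambda\pi+b)G$ with $G=\int_0^\infty S_s\,ds$. Iterating this identity and using the semigroup property yields
\[
\pi=\sum_{k=0}^{K-1}\int_0^\infty\frac{(\Lambda s)^k}{k!}\,bS_s\,ds+\int_0^\infty\Lambda\frac{(\Lambda s)^{K-1}}{(K-1)!}\,\pi S_s\,ds.
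\]
The last term gives mass at most $(\Lambda M)^K/K!$ to the set $\{a_*\le M\}$, and this bound vanishes as $K\to\infty$. Hence $\pi=\int_0^\infty e^{\Lambda s}\,bS_s\,ds$ on the non-empty states.

This formula expresses $\pi$ on states of length $n$ in terms of $\pi$ on states of length $n-1$. Define the locally bounded function
\[
U(y)=\int_0^\infty\sum_{i\in\I}r_i\big((y-u\one)^+\big)\,du,\qquad y\in\R_+^I.
\]
If $x=(x'\cdot j)+s$, then $y((x'\cdot j)+s-u)=(y(x)-u\one)^+$ for $0\le u\le s$, and $y(x')=(y(x)-s\one)^+$. The integral of the total completion rate from $x'\cdot j$ to $x$ is thus $U(y(x))-U(y(x'))$. By induction on $n$, the distribution $\pi$ has density
\[
\pi(\{\emptyset\})\,e^{-U(y(x))}\prod_{p=1}^n\lambda_{c_p},
\]
where $\pi(\{\emptyset\})>0$ by stability.

\paragraph{Identification of the rates}

Let $y[i,t]$ be the vector $y$ with its $i$-th component replaced by $t$. Substituting the above density in~\eqref{eq:qr} shows that, for each $i\in\I$ and almost every $y$ on each face,
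\begin{equation}\label{eq:tail}
e^{-U(y)}=\int_{y_i}^\infty r_i(y[i,t])\,e^{-U(y[i,t])}\,dt.
\end{equation}
Fix $\A\subseteq\I$ and $i\in\A$. For almost every $y\in F_{\A\setminus\{i\}}$, the function
\[
\varphi(u)=-\log\int_u^\infty r_i(y[i,t])\,e^{-U(y[i,t])}\,dt
\]
satisfies $\varphi(0)=U(y)$ and $\varphi(u)=U(y[i,u])$ for almost every $u>0$, by~\eqref{eq:tail}. It is locally absolutely continuous and tends to infinity, and $\varphi'(u)=r_i(y[i,u])$ almost everywhere.

The weak partial derivatives of $U$ on the convex set $F_\A$ are therefore the bounded non-negative functions $r_i$, $i\in\A$. Hence $U$ agrees almost everywhere on $F_\A$ with a Lipschitz non-decreasing function $V_\A$, which extends to the closure of $F_\A$. The identity $\varphi(0)=U(y)$ shows that $V_\A=V_{\A\setminus\{i\}}$ almost everywhere on $F_{\A\setminus\{i\}}$, and thus everywhere by continuity. So $V=V_\I$ coincides with $V_\A$ on each face. In particular $V(0)=U(0)=0$, and the case $\A=\{i\}$ gives $V(te_i)\to\infty$. This proves that $r$ is a gradient policy. \qed

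\section{End of the proof of Theorem~\ref{theo:alis}}\label{app:alis}

\paragraph{Integrability}

In an admissible state, every unassigned type-$k$ job has age at most $u_k=\min_{s\in\Se_k}y_s$. We first integrate~\eqref{eq:alis} over the unassigned jobs. A type with $\ell_k<\infty$ contributes at most a polynomial in $u_k$. A type with $\ell_k=\infty$ contributes at most
\[
\exp\Big(\nu_k\int_0^{u_k}\bar F_k\Big)\le C_\varepsilon\,e^{\nu'_ku_k},\qquad\nu'_k=\nu_k\bar F_k(\infty)+\varepsilon,
\]
for any $\varepsilon>0$. If $u_k>t$, then $y_s>t$ for each $s\in\Se_k$. For $\varepsilon$ small enough, \eqref{eq:load} therefore gives
\[
\sum_{k:\,\ell_k=\infty}\nu'_ku_k=\int_0^\infty\sum_{k:\,\ell_k=\infty,\ u_k>t}\nu'_k\,dt\le(1-\varepsilon)\int_0^\infty\sum_{s:\,y_s>t}\mu_s\,dt=(1-\varepsilon)\sum_s\mu_sy_s.
\]
What remains is at most a polynomial times $\exp(-\varepsilon\sum_s\mu_sy_s-\sum_k\nu_kz_k)$. This function is integrable, because each of the $\sum_s\ell_s$ remaining coordinates is bounded by some $y_s$ or $z_k$. Let $\pi$ be the resulting probability distribution.

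\paragraph{Infinite waiting rooms}

Replace each infinite $\ell_k$ by an integer $L$. By the finite case, the distribution $\pi^L$ obtained by conditioning $\pi$ on the smaller state space is stationary for the truncated cluster. As $L\to\infty$, $\pi^L$ converges to $\pi$ in total variation.

Start the truncated and the original cluster in the same state, drawn from $\pi^L$, and drive them with the same arrivals, services, and patience times. They coincide up to time $t$ unless the initial number of unassigned jobs plus the number of arrivals in $[0,t]$ exceeds $L$. The probability of this event tends to zero. If $P_t$ denotes the kernel of the original cluster, then $\pi^LP_t-\pi^L$ tends to zero in total variation, and hence $\pi P_t=\pi$.

\paragraph{Uniqueness}

From any state, the following scenario has positive probability. Before time $1/2$, all jobs leave, and then $\sum_s\ell_s$ jobs arrive, each of a type compatible with a slot that is still idle. These jobs fill all slots. They all complete between times $1/2$ and $1$, and no further job arrives.

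In this scenario, the idle times at time $1$ have a positive density on the set of states where all slots have been idle for less than $1/2$. The kernel $P_1$ is thus irreducible with respect to the Lebesgue measure on this set, and so it has at most one invariant probability distribution~\cite[Chapter 10]{MT09}. \qed

\end{document}
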